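\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathbf E}
\newcommand{\MISE}{\operatorname{MISE}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\eop}{\hfill$\square$\par}
\begin{document}
\begin{center}
{\large\bf Minimax rates for the constrained deconvolution problem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{\bf Abstract}
\begin{quote}\small
A density $p$ is estimated from $n$ observations of $X_1+\gamma_2X_2+\dots+\gamma_mX_m$, where the $X_j$ are independent with density $p$ and $0<\gamma_j<1$. For $m=2$ we bound the mean integrated square error of a data-driven estimator, assuming only that $p$ is square integrable and has a moment of positive order. Over Sobolev classes of order $s$ with monotone modulus of the characteristic function, this estimator attains the rate $(\log n/n)^{s/(2s+1)}$. We prove that this rate, including the logarithm, is optimal. For every $m$ we find the minimax exponent, which depends on the zeros of $1+\gamma_2^z+\dots+\gamma_m^z$.
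\end{quote}

\section{Introduction}

Suppose that we observe independent copies $Z_1,\dots,Z_n$ of
$$
Z=\gamma_1X_1+\dots+\gamma_mX_m,\qquad 1=\gamma_1>\gamma_2\ge\dots\ge\gamma_m>0,\quad m\ge2 .
$$
The weights are known, and the $X_j$ are independent copies of a variable $X$ with unknown density $p$. The characteristic functions $f$ of $X$ and $g$ of $Z$ satisfy $g(t)=\prod_jf(\gamma_jt)$. The risk of an estimator is $\MISE(\hat p)=\E\int|\hat p-p|^2$.

The case $m=2$, in which we write $\gamma=\gamma_2$, is the {\it constrained deconvolution} problem of Belomestny (2003a). He estimates $f$ by a product of ratios of empirical characteristic functions, truncated at an index $N$, and inverts it on frequencies up to $c_n$. His Theorem 2 assumes that $\E|Z|^r<\infty$, that $p\in L_2$, that $|g|$ is non-increasing on $(0,\infty)$, and that $|g(c_n)|$ exceeds a large multiple of $\sqrt{\log n/n}$. It bounds the risk by
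\begin{equation}
D\left[\frac{2^Nc_n}{n|g(c_n)|^2}+\frac{\gamma^{2rN}c_n^{r+1}}{(1-\gamma^{r/2})^2}\right]+\frac1{2\pi}\int_{|t|>c_n}|f|^2 .
\label{old}
\end{equation}
We know of no later improvement of (\ref{old}) and of no lower bound for this model. Below we remove the monotonicity assumption and the second term, replace $2^Nc_n$ by $\log(e+c_n)$, and choose the cut-off from the data. We then prove matching lower bounds and treat any number of summands.

The closest later work concerns equal weights (grouped data). There Meister (2007) and Duval and Kappus (2016) obtain optimal or nearly optimal rates under upper and lower bounds on $|f|$. Uniqueness for unequal weights is studied by Belomestny (2003b, 2005). The use of zeros of exponential polynomials in such questions goes back to Linnik (see Kagan {\it et al} (1973), Chapter 2). Gl\"uck {\it et al} (2018) use a similar function to estimate the L\'evy density of a moving average field.

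\head{Example}
Belomestny (2003a) motivates the problem by a receiver that records the sum of identically distributed signals, each attenuated according to the distance of its transmitter. Take three transmitters and the class defined in Section 2, with one derivative and two moments. By Theorem 3 the optimal rate is $n^{-2/9+o(1)}$ for the weights $(1,\frac12,\frac14)$ and $n^{-2/11+o(1)}$ for $(1,\frac12,\frac12)$. For $(1,\frac34,\frac34)$ there is no consistent estimator.

\section{Main results}

Let $g_n$ be the empirical characteristic function of the sample, and put
$$
\varepsilon_n=3\sqrt{\frac{\log n}n},\qquad T_n=n\wedge\inf\{t>0:|g_n(t)|\le3\varepsilon_n\},\qquad d(t)=\min_{|u|\le t}|g(u)| .
$$
Denote by $\Pi_y$ the projection of $\mathbb C$ onto the disc $\{|z|\le y\}$. For $m=2$ we use Belomestny's product without truncation:
$$
\hat f_n(t)=\Pi_1\prod_{k=0}^\infty\frac{g_n(\gamma^{2k}t)}{g_n(\gamma^{2k+1}t)},\qquad
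\hat p_n(x)=\frac1\pi\Re\int_0^{T_n}e^{-itx}\hat f_n(t)\,dt .
$$
The product converges for $0\le t\le T_n$ because $g_n(u)=1+O(u)$ at zero. Cut-offs of this kind are used by Belomestny (2003a) and by Duval and Kappus (2016).

\head{Theorem 1}{\it
Let $m=2$, $r>0$, $\E|X|^r\le L$ and $\int|f|^2\le L$. There are $C$ and $n_0$, depending only on $\gamma,r,L$, such that for $n\ge n_0$ and every $T>0$ with $d(T)\ge5\varepsilon_n$,
$$
\MISE(\hat p_n)\le C\left[\frac1n+\frac1n\int_0^T|f(t)|^2V(t)\,dt+\int_T^\infty|f(t)|^2dt\right],
$$
where
\begin{equation}
V(t)=\sum_{k=0}^\infty\left(\frac1{|g(\gamma^kt)|^2}-1\right)\le\frac{C\log(e+t)}{d(t)^2}.
\label{V}
\end{equation}}

In particular, the risk is at most a constant times $\log(e+T)/(nd(T)^2)+\int_T^\infty|f|^2$ for all admissible $T$ at once. This is the announced improvement of (\ref{old}).

For $s,r>0$ let $\mathcal P=\mathcal P(s,r,L)$ be the class of densities such that
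\begin{enumerate}
\item $\E|X|^r\le L$;
\item $\int(1+|t|)^{2s}|f(t)|^2dt\le L$;
\item $|f|$ is non-increasing on $[0,\infty)$.
\end{enumerate}
No lower bound on $|f|$ is imposed. Write $\mathcal R_n=\inf_{\hat p}\sup_{p\in\mathcal P}\MISE(\hat p)$, the infimum being over all estimators. We assume throughout that $L\ge L_0(s,r)$, the constant of Lemma 5.

\head{Theorem 2}{\it
Let $m=2$. For all $s,r>0$, as $n\to\infty$,
$$
\mathcal R_n\asymp\sup_{p\in\mathcal P}\MISE(\hat p_n)\asymp\left(\frac{\log n}n\right)^{s/(2s+1)} .
$$}

For general $m$ put
$$
\sigma(z)=\sum_{j=1}^m\gamma_j^z,\qquad\rho=\sup\{\Re z:\sigma(z)=0\},\qquad\ell=\lfloor\rho\rfloor .
$$
By Lemma 3, $0\le\rho<\infty$. For large $\Re z$ the geometric series gives
$$
\frac1{\sigma(z)}=\sum_{k\ge0}\Big(-\sum_{j\ge2}\gamma_j^z\Big)^k=\sum_\lambda c_\lambda\lambda^z ,
$$
where $\lambda\in(0,1]$ runs over the products of weights and the $c_\lambda$ are integers. For a function $\psi$ with $\psi(0)=0$, let $P\psi$ be its Taylor polynomial of degree $\ell$ at zero, and put
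$$
\mathcal I\psi(t)=\sum_{k=1}^\ell\frac{\psi^{(k)}(0)}{k!\,\sigma(k)}t^k+\sum_\lambda c_\lambda(\psi-P\psi)(\lambda t).
$$
Replace by zero the $\lceil\log^2n\rceil$ observations of largest modulus. Call the new sample $Z_1^*,\dots,Z_n^*$, and define $g_n^*$ and $T_n^*$ from it as above. Set
$$
\hat f_n^*(t)=\Pi_{(2|g_n^*(t)|)^{1/m}}\exp\big(\mathcal I\log g_n^*(t)\big),\qquad
\hat p_n^*(x)=\frac1\pi\Re\int_0^{T_n^*}e^{-itx}\hat f_n^*(t)\,dt .
$$
The logarithm is the continuous branch vanishing at zero. The series converges by Lemma 3, since $\ell+1>\rho$. The estimator does not depend on $s$, $r$ or $L$.

\head{Theorem 3}{\it
Let $m\ge2$ and $s,r>0$. If $r>\rho$, then both $\mathcal R_n$ and $\sup_{p\in\mathcal P}\MISE(\hat p_n^*)$ equal $n^{-\kappa+o(1)}$, where
$$
\kappa=\min\left\{\frac{2s}{m(2s+1)+2\rho},\ \frac{2s}{\max(s,\rho)}\Big(1-\frac\rho r\Big)\right\}.
$$
If $r=\rho$, then $\mathcal R_n=n^{o(1)}$. If $r<\rho$, then two different members of $\mathcal P$ give the same law of $Z$.}

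\head{Corollary}{\it
Let $m=2$, $b>0$ and $0<r<a\le2$. Uniformly over the densities with $|f(t)|=e^{-b|t|^a}$ and $\E|X|^r\le L$,
$$
\MISE(\hat p_n)\le C(\log n)^{1/a-1}\left(\frac{\log n}n\right)^{1/(1+\gamma^a)} .
$$
If $a<2$ and $L$ is large enough, the minimax risk over these densities is at least $n^{-1/(1+\gamma^a)}(\log n)^{-C}$ for large $n$.}

\head{Remark 1}
The exponent $1/(1+\gamma^a)$ exceeds $1/2$, while the one obtained for stable laws by Belomestny (2003a) is below $1/2$. For the Cauchy density and $\gamma=1/2$ the exponent rises from less than $2/7$ to $2/3$.

\head{Remark 2}
If $\gamma_2=\dots=\gamma_m=\gamma$, then $\rho=\log(m-1)/\log(1/\gamma)$. If $\gamma_j=\gamma^{j-1}$, then $\rho=0$. The failure of uniqueness for $r<\rho$ is a phenomenon known from the characterization theory cited above. What Theorem 3 adds is the exponent. We do not determine the factor $n^{o(1)}$ for $m\ge3$.

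\head{Remark 3}
Monotonicity of $|g|$ cannot replace condition 3 in Theorem 2. The density $K$ of Section 3 has a characteristic function supported in $[-1,1]$ and non-increasing on $[0,\infty)$. If $\gamma(t_0-1)>1$ and $\gamma(t_0+1)<t_0-1$, then $K(x)$ and $K(x)(1+\cos t_0x)$ give the same monotone $g$.

\section{Auxiliary results}

The positive constants $c,C$ may depend on the weights and on the other fixed parameters, but not on $n$, $t$, $T$ or the particular density. We take $n$ large. Note that $\E|X|^r\le L$ implies $\E|Z|^r\le C$.

\head{Lemma 1}{\it
If $\E|X|^r\le L$, the event
$$
\Omega=\Big\{\sup_{|t|\le n}\max\big(|g_n(t)-g(t)|,\,|g_n^*(t)-g(t)|\big)\le\varepsilon_n\Big\}
$$
has probability at least $1-n^{-2}$.}

\head{Proof.}
We may assume $r\le1$. Then $|e^{itx}-e^{iux}|\le2|t-u|^{r/2}|x|^{r/2}$. So the functions $\cos tx$ and $\sin tx$, with $t$ in a unit interval $I$, are covered by $Cy^{-2/r}$ brackets of size $y$ in $L_2$ of the law of $Z$. For a class bounded by one, the expected supremum of the empirical process is at most a constant times the bracketing entropy integral (van der Vaart (1998), Corollary 19.35). Hence $\E\sup_I|g_n-g|\le Cn^{-1/2}$.

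By the bounded differences inequality, this supremum exceeds its mean by $y$ with probability at most $e^{-ny^2/2}$. Take $y^2=6\log n/n$ and sum over $n$ intervals covering $[0,n]$. It remains to note that $\sqrt6<3$ and $|g_n^*-g_n|\le2\lceil\log^2n\rceil/n$.\eop

\head{Lemma 2}{\it
Under the conditions of Theorem 1, for each $u_*>0$ there is $\Lambda=\Lambda(\gamma,r,L,u_*)$ such that, for all $t>0$ and all complex $y_k$,
$$
\E\Big|\sum_{k\ge0:\,\gamma^kt\ge u_*}y_ke^{i\gamma^ktZ}\Big|^2\le\Lambda\sum_k|y_k|^2 .
$$}

\head{Proof.}
We begin with Zygmund's argument for lacunary sums. Fix an integer $q$ with $r(q-1)>1$. After splitting the sum into boundedly many parts, we may assume that consecutive frequencies differ by a factor of at least $2q$. Two different multisets of $q$ frequencies then have sums at least $u_*/2$ apart. To see this, cancel their common elements and consider the largest remaining one.

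Let $F(x)=\sum y_ke^{i\gamma^ktx}$. Choose an integrable $w\ge0$ with $w\ge1$ on $[0,1]$ and with Fourier transform supported in $(-u_*/2,u_*/2)$. The terms of the multinomial expansion of $F^q$ are orthogonal with respect to every translate of $w$. Therefore
$$
\int_l^{l+1}|F|^{2q}\le q!\,\|w\|_1\Big(\sum|y_k|^2\Big)^q,\qquad l\in\mathbb Z .
$$
The density of $Z$ is bounded by $\int|g|\le L/\sqrt\gamma$. Put $P_l=\Pr(l\le Z<l+1)$. H\"older's inequality gives $\E|F(Z)|^2\le C\sum_k|y_k|^2\sum_lP_l^{1-1/q}$, and
$$
\sum_lP_l^{1-1/q}\le\Big(\sum_l(1+|l|)^rP_l\Big)^{1-1/q}\Big(\sum_l(1+|l|)^{-r(q-1)}\Big)^{1/q}\le C .\eqno\square
$$

The next statement is a version of Wiener's lemma.

\head{Lemma 3}{\it
We have $0\le\rho<\infty$, and $\sum_\lambda|c_\lambda|\lambda^\theta<\infty$ for every $\theta>\rho$.}

\head{Proof.}
Since $\sigma(z)\to1$ as $\Re z\to\infty$, we have $\rho<\infty$. Let the coordinates of $v\in\mathbb R^D$ form a basis of the group generated by the $\log\gamma_j$, and write $\log\gamma_j=\langle\nu_j,v\rangle$ with $\nu_j\in\mathbb Z^D$. For $y$ in the torus $\mathbb T^D$ put $\sigma_y(z)=\sum_j\gamma_j^ze^{i\langle\nu_j,y\rangle}$. By Kronecker's theorem, $\sigma_y$ is a locally uniform limit of vertical translates of $\sigma$. It is not identically zero, so by Hurwitz's theorem it has no zeros in $\Re z>\rho$.

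Thus $1/\sigma_y(\theta)$ is real analytic on $(\rho,\infty)\times\mathbb T^D$. Its Fourier coefficients in $y$ are absolutely summable and analytic in $\theta$. For $\log\lambda=\langle\nu,v\rangle$, the coefficient with index $\nu$ equals $c_\lambda\lambda^\theta$ for large $\theta$, and hence for all $\theta>\rho$. This proves the convergence.

If $\rho$ were negative or $-\infty$, only finitely many of the integers $c_\lambda$ would be non-zero. The term with the smallest base in $\sigma(z)\sum c_\lambda\lambda^z\equiv1$ could then not cancel.\eop

\head{Lemma 4}{\it
Let $\E|X|^r\le L$ and $\ell<\theta<\min(r,\ell+1)$. Put $\beta_n=(n^{-1/2}+n^{\theta/r-1})\log^2n$ and $\Delta=\log g_n^*-\log g$. There is a constant $u_0>0$ such that, with probability at least $1-Cn^{-2}$,
$$
\max_{k\le\ell}|\Delta^{(k)}(0)|\le C\beta_n,\qquad|(\Delta-P\Delta)(u)|\le C\beta_nu^\theta\quad(0\le u\le u_0).
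$$}

\head{Proof.}
Let $\mathcal G$ consist of the monomials $x^k$, $1\le k\le\ell$, and the functions
$$
\varphi_u(x)=u^{-\theta}\Big(e^{iux}-\sum_{k=0}^\ell\frac{(iux)^k}{k!}\Big),\qquad0<u\le1 .
$$
Each $\varphi\in\mathcal G$ satisfies $\varphi(0)=0$ and $|\varphi(x)|\le2(1+|x|^\theta)$. We first show that, with the stated probability,
\begin{equation}
\sup_{\varphi\in\mathcal G}\Big|\frac1n\sum_i\varphi(Z_i^*)-\E\varphi(Z)\Big|\le C\beta_n .
\label{G}
\end{equation}
Put $M=n^{1/r}$, $\bar Z_i=Z_i\mathbf 1\{|Z_i|\le M\}$ and $\nu=\lceil\log^2n\rceil$. More than $\nu$ observations exceed $M$ in modulus with probability at most $C^\nu/\nu!\le n^{-2}$. Otherwise, passing from $Z_i^*$ to $\bar Z_i$ changes the averages by at most $C\nu M^\theta/n\le C\beta_n$. Moreover,
$$
|\E\varphi(\bar Z_1)-\E\varphi(Z)|\le CM^{\theta-r},\quad|\varphi(\bar Z_1)|\le CM^\theta,\quad\E|\varphi(\bar Z_1)|^2\le C(1+M^{2\theta-r}).
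$$
By Bernstein's inequality, the average of the $\varphi(\bar Z_i)$ deviates from its mean by more than $\beta_n$ with probability at most $4e^{-c\log^2n}$. Since $|\partial_u\varphi_u(x)|\le Cu^{\ell-\theta}|x|^{\ell+1}$ and $\ell-\theta>-1$, the class $\mathcal G$ has a $1/n$-net of size $n^C$ in the uniform norm on $[-M,M]$. A union bound proves (\ref{G}).

Now consider the functions on $[0,u_0]$ of the form
$$
F(u)=\sum_{k=0}^\ell F_k(u/u_0)^k+(u/u_0)^\theta F_*(u),\qquad\|F\|=\sum_k|F_k|+\sup_{u>0}|F_*(u)|<\infty .
$$
They form a Banach algebra, because $\ell<\theta<\ell+1$. The moment condition gives $\|g-1\|\le1/4$ for a small constant $u_0\le1$, and (\ref{G}) gives $\|g_n^*-g\|\le C\beta_n\le1/4$. The logarithmic series is $2$-Lipschitz on the ball $\|F-1\|\le1/2$. Hence $\|\Delta\|\le C\beta_n$.\eop

\medskip
The lower bounds in Theorems 2 and 3 use a family of characteristic functions that differ only in phase. Let $\phi_1$ be the normalized convolution square of a smooth, even, non-negative, unimodal function supported in $[-\frac12,\frac12]$. It is non-increasing on $[0,\infty)$, and it is the characteristic function of a Schwartz density $K_1$ with $K_1(0)>0$. For $R>r$ put
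$$
\phi(t)=\frac rR\,\phi_1(t)+(R-r)\int_1^\infty\phi_1(yt)\,y^{-1-R}dy .
$$
This function is supported in $[-1,1]$. The density $K$ of this scale mixture satisfies
$$
K(x)\asymp(1+|x|)^{-1-R},\qquad\int|x|^rK\le2\int|x|^rK_1 .
$$
Let $\Phi$ be smooth, even and non-increasing on $[0,\infty)$, with $\Phi=1$ on $[-1,1]$ and $\Phi=0$ outside $[-2,2]$. For $T\ge4$ and an odd real function $h$, smooth on $(0,\infty)$, put
\begin{gather*}
\delta=T^{-s-1/2},\qquad\chi(t)=(1-\Phi(t/2))\,t|t|/T,\\
f_h(t)=\big[(1-\delta)\phi(t)+\delta\Phi(t/T)\big]e^{i\chi(t)+ih(t)} .
\end{gather*}
The quadratic phase $\chi$ is a standard device for making an inverse Fourier transform uniformly small. Fix an integer $J>R+1$ and put $\eta=\min\{1,s/(2J+2)\}$.

\head{Lemma 5}{\it
There are $b_0,T_0>0$, depending on $s,r,R$, and $L_0$, depending only on $s,r$, with the following property. Suppose that $T\ge T_0$ and
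\begin{align}
|h^{(j)}(t)|&\le b_0t^{R-j},&&0<t\le2,\quad0\le j\le J,\label{a}\\
|h^{(j)}(t)|&\le(T^\eta/t)^j,&&1\le t\le2T,\quad1\le j\le J+1.\label{b}
\end{align}
Then $f_h$ is the characteristic function of a density $p_h\in\mathcal P(s,r,L_0)$. The corresponding density $q_h$ of $Z$ satisfies, for every $u\in L_2$ with Fourier transform $\hat u$ in the Sobolev space of order $J$,
\begin{equation}
\int\frac{|u|^2}{q_h}\le C\sum_{j=0}^J\int|\hat u^{(j)}|^2 .
\label{sob}
\end{equation}}

\head{Proof.}
We denote the inverse Fourier transform of $F$ by $\check F$. Write
\begin{gather*}
f_h=(1-\delta)\phi+\delta\Phi+\big((1-\delta)\phi+\delta\big)F_1+F_2,\\
F_1=\Phi\,(e^{ih}-1),\qquad F_2(t)=\delta\big(\Phi(t/T)-\Phi(t)\big)e^{i\chi(t)+ih(t)} .
\end{gather*}
If $b_0\le1$, then (\ref{a}) gives $|F_1^{(j)}(t)|\le Cb_0|t|^{R-j}$ for $j\le J$. Split $F_1$ by a smooth dyadic partition of unity. The piece at $|t|\asymp2^{-l}$ has inverse transform bounded by $Cb_02^{-l(R+1)}(1+2^{-l}|x|)^{-J}$. Summing over $l$ gives $|\check F_1|\le Cb_0K$. As $K*K\le CK$, also $|K*\check F_1|\le Cb_0K$.

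For $t>0$ we have $F_2^{(j)}(t)=\delta e^{it^2/T}A_j(t)$, where the $A_j$ are supported in $[1,2T]$ and
$$
A_0(t)=\big(\Phi(t/T)-\Phi(t)\big)e^{ih(t)-i\Phi(t/2)t^2/T},\qquad A_{j+1}=A_j'+\frac{2it}TA_j .
$$
By (\ref{b}) and induction on $j$, $|A_j^{(l)}(t)|\le CT^{\eta j}(T^\eta/t)^l$ for $j+l\le J+1$. Hence $\int|A_j'|\le CT^{s/2}\log T$ for $j\le J$. The Fresnel integral of $e^{i(t^2/T-tx)}$ over any interval is at most $C\sqrt T$ in modulus. Integrating by parts, and treating $t<0$ by conjugation, we get
$$
(1+|x|^J)\,|\check F_2(x)|\le C\delta\sqrt T\,T^{s/2}\log T=CT^{-s/2}\log T .
$$
So for small $b_0$ and large $T$ the real function $p_h=\check f_h$ lies between $K/2$ and $2K$. Its integral is $f_h(0)=1$, and its moment of order $r$ is at most $4\int|x|^rK_1$. The modulus $|f_h|$ is non-increasing on $[0,\infty)$, and $\int(1+|t|)^{2s}|f_h|^2\le2\cdot4^s+4\cdot9^s$.

Finally, $p_h\ge K/2$ implies $q_h(x)\ge c(1+|x|)^{-1-R}$. Now (\ref{sob}) follows from Plancherel's theorem.\eop

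\medskip
The characteristic function of $q_h$ is
\begin{equation}
g_h=g_0e^{iH},\qquad H(t)=\sum_{j=1}^mh(\gamma_jt),
\label{H}
\end{equation}
where the index $0$ refers to $h=0$. The derivatives of $\chi$ of orders $1,\dots,J$ are bounded on $[-T,T]$ uniformly in $T$, so
\begin{equation}
|g_0^{(j)}(t)|\le C\delta^m\qquad(2/\gamma_m\le|t|\le T,\ 0\le j\le J).
\label{plateau}
\end{equation}

We shall also use Le Cam's two-point bound (Tsybakov (2009), Theorem 2.2). Suppose that two densities $p,\tilde p$ of a class give densities $q,\tilde q$ of $Z$ with $\int(\sqrt q-\sqrt{\tilde q})^2\le C/n$. Then the minimax risk over the class is at least $c\|p-\tilde p\|_2^2$. The integral in the hypothesis is bounded both by $\int(q-\tilde q)^2/q$ and by $\int|q-\tilde q|$.

\section{Proofs of the main results}

\head{Proof of Theorem 1}
We may assume $r\le1$. Then $1-|g(u)|^2\le C\min(1,u^r)$ for $u\ge0$, which gives (\ref{V}). Fix $u_*>0$ such that $|g|\ge1/2$ on $[0,u_*]$.

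Fix $t\in(0,n]$ with $d(t)\ge2\varepsilon_n$, and put $\xi_k=g_n(\gamma^kt)/g(\gamma^kt)-1$. Let $N\le C\log n$ be the number of $k\ge0$ with $\gamma^kt\ge u_*$. Define
$$
S=\sum_{k<N}(-1)^k\xi_k,\quad Q=\sum_{k<N}|\xi_k|^2,\quad U=\sum_{k\ge N}|\xi_k|,\quad v=\frac1n\sum_{k<N}\frac1{|g(\gamma^kt)|^2}.
$$
Clearly $\E Q\le v\le N/(4n\varepsilon_n^2)\le C$. Lemma 2 with $y_k=\overline{g(\gamma^kt)}$ and Jensen's inequality give $\sum_{k<N}|g(\gamma^kt)|^2\le\Lambda$. Hence $N\le V(t)+\Lambda$. Since $nv\le V(t)+N$, we obtain
\begin{equation}
v+1/n\le C\min\{1,(V(t)+1)/n\}.
\label{v}
\end{equation}
We bound $U$, $Q$ and $S$ in turn.

First, $\E|g_n(u)-g(u)|^4\le Cn^{-2}\E|e^{iuZ}-1|^4\le Cn^{-2}u^r$. Minkowski's inequality gives $\E U^4\le Cn^{-2}$. Thus $\E U^2\le C/n$ and $\Pr(U>1)\le Cn^{-2}$.

Next, let $y$ be a unit vector in $\mathbb C^N$. The variable $\Re\sum_{k<N}y_k\xi_k$ is a sum of $n$ independent centred terms bounded by $\sqrt N/(n\varepsilon_n)\le Cn^{-1/2}$. By Lemma 2 its variance is at most $\Lambda/(4n\varepsilon_n^2)\le C/\log n$. By Bernstein's inequality it exceeds $x\ge1$ with probability at most $n^{-cx}$. The unit sphere has a $\frac12$-net of size $5^{2N}\le n^C$, and $\sqrt Q$ is at most twice the maximum over this net. Hence $\Pr(Q>C_1)\le n^{-2}$ for some constant $C_1$.

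Finally, $S=\sum_{i\le n}Y_i$ with i.i.d.\ centred $Y_i$. They satisfy $|Y_i|\le N/(n\varepsilon_n)\le1/2$ and, by Lemma 2, $n\E|Y_1|^2\le\Lambda v$. The inequality $|e^z-1-z|\le|z|^2$ for $|z|\le1$ gives $|\E e^S-1|\le e^{\Lambda v}-1$ and $\E e^{2\Re S}\le e^{4\Lambda v}$. Therefore
$$
\E|e^S-1|^2=\E e^{2\Re S}-1-2\Re(\E e^S-1)\le Cv .
$$

The product $\prod_kg(\gamma^{2k}t)/g(\gamma^{2k+1}t)$ telescopes to $f(t)$. On $\Omega\cap\{t\le T_n\}$ all $|\xi_k|\le1/2$, and
$$
\hat f_n(t)=\Pi_1\big(f(t)e^W\big),\qquad W=\sum_{k\ge0}(-1)^k\log(1+\xi_k),\qquad|W-S|\le Q+2U .
$$
If also $Q\le C_1$ and $U\le1$, then
$$
|e^W-1|\le|e^{W-S}|\,|e^S-1|+|e^{W-S}-1|\le C\big(|e^S-1|+\sqrt Q+U\big).
$$
The projection does not increase the distance to $f(t)$, and $|\hat f_n-f|\le2$ in every case. Hence
\begin{equation}
\E\big[|\hat f_n(t)-f(t)|^2;\ \Omega,\ t\le T_n\big]\le C|f(t)|^2(v+1/n)+Cn^{-2}.
\label{point}
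\end{equation}

Now let $d(T)\ge5\varepsilon_n$. Then $25\varepsilon_n^2T\le\int|g|^2\le L$, so $T\le n$. On $\Omega$ we have $T_n\ge T$ and $d(T_n)\ge2\varepsilon_n$. By Plancherel's theorem,
$$
\pi\|\hat p_n-p\|_2^2=\int_0^{T_n}|\hat f_n-f|^2+\int_{T_n}^\infty|f|^2 .
$$
This is always at most $Cn$, so the complement of $\Omega$ contributes at most $C/n$ to the risk. On $\Omega$ the second integral is at most $\int_T^\infty|f|^2$. For the first one, integrate (\ref{point}), using the second bound in (\ref{v}) for $t\le T$ and the first for $t>T$.\eop

\head{Proof of Theorem 2}
{\it Upper bound.} Condition 3 gives $d=|g|\ge|f|^2$. Apply Theorem 1 with $|g(T)|=5\varepsilon_n$. For $t\le T\le n$, (\ref{V}) yields
$$
|f|^2V/n\le C|f|^2\varepsilon_n^2/|g|^2\le C\min(|f|^2,\varepsilon_n),
$$
while $|f|^2\le5\varepsilon_n$ for $t>T$. So the risk is at most
$$
\frac Cn+C\int_0^\infty\min(|f|^2,\varepsilon_n)\le\frac Cn+C\min_{y>0}(\varepsilon_ny+Ly^{-2s})\le C\varepsilon_n^{2s/(2s+1)} .
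$$

{\it Lower bound.} A perturbation of the phase of $g$ near a frequency $u$ reappears in the phase of $f$ near all the frequencies $u/\gamma^k$. We let perturbations from about $\log n$ scales accumulate.

Take $R=r+1$ in Lemma 5, and put
$$
T=\Big(\frac n{\log n}\Big)^{1/(4s+2)},\qquad j_1=\lfloor T^{\eta/2}\rfloor,\qquad\alpha^{-2}=1+\frac{\log j_1}{\log(1/\gamma)} .
$$
Then $n\delta^4\alpha^2=\alpha^2\log n\le C$. Fix an integer $j_0\ge\max\{2/\gamma,1/(1-\gamma)\}$ and a non-zero smooth function $B$ supported in $(0,1)$ with $|B|\le1$. For $\zeta\in[-1,1]^{j_1-j_0}$ define odd functions by
$$
H_\zeta(t)=\alpha\sum_{j=j_0}^{j_1-1}\zeta_jB(t-j),\qquad h_\zeta(t)=\sum_{k\ge0}(-1)^kH_\zeta(\gamma^kt),\qquad t\ge0 .
$$
Then $h_\zeta(t)+h_\zeta(\gamma t)=H_\zeta(t)$, and $h_\zeta=0$ on $[0,2]$. For $1\le l\le J+1$,
$$
|h_\zeta^{(l)}(t)|\le C\sum_{k:\,\gamma^kt\le j_1}\gamma^{kl}\le C(j_1/t)^l .
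$$
So Lemma 5 applies for large $n$. Write $f_\zeta,g_\zeta,q_\zeta$ for the resulting functions.

Let $\partial_w$ be the derivative in $\zeta$ along a vector $w$. By (\ref{H}), $\partial_wg_\zeta=iH_wg_0e^{iH_\zeta}$. The bumps have disjoint supports and the derivatives of $H_\zeta$ are bounded. Thus (\ref{sob}) and (\ref{plateau}) give
\begin{equation}
\int\frac{(\partial_wq_\zeta)^2}{q_\zeta}\le C\delta^4\alpha^2|w|^2\le\frac{C|w|^2}n .
\label{fisher}
\end{equation}

For $t\in[T/2,T]$ we have
$$
f_\zeta(t)=\delta e^{i\chi(t)}e^{i\langle w(t),\zeta\rangle},\qquad w_j(t)=\alpha\sum_{k\ge0}(-1)^kB(\gamma^kt-j).
$$
Since $j_0(1-\gamma)\ge1$, each of these sums has at most one non-zero term. With $\{\cdot\}$ denoting the fractional part, it follows that
$$
|w(t)|^2=\alpha^2\sum_{k:\,j_0\le\gamma^kt<j_1}B^2(\{\gamma^kt\})\le1 .
$$
At least $c\log T$ indices $k$ satisfy $[\gamma^kT/2,\gamma^kT]\subset[j_0,j_1]$. For each of them the mean of $B^2(\{\gamma^kt\})$ over $[T/2,T]$ is at least $\frac12\int B^2$. Hence
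\begin{equation}
\int_{T/2}^T|w(t)|^2dt\ge cT .
\label{w}
\end{equation}

We now apply the van Trees argument (see Gill and Levit (1995)) at each $t$. Let the $\zeta_j$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Put $w=w(t)$. Let $\Sigma$ be the derivative $\partial_w$ of the logarithm of the joint density of $(\zeta,Z_1,\dots,Z_n)$. Since $\int\partial_wq_\zeta=0$, (\ref{fisher}) gives $\E\Sigma^2\le C|w|^2$.

Let $\tilde f$ be the Fourier transform of any estimator $\tilde p$ with finite Bayes risk. For almost every $t$, integration by parts in $\zeta$ gives
$$
\E\big[(\tilde f(t)-f_\zeta(t))\Sigma\big]=\E\,\partial_wf_\zeta(t)=i|w|^2\,\E f_\zeta(t).
$$
Also $|\E f_\zeta(t)|\ge\delta\,\E\cos\langle w,\zeta\rangle\ge\delta(1-|w|^2/2)\ge\delta/2$. By the Cauchy--Schwarz inequality, $\E|\tilde f(t)-f_\zeta(t)|^2\ge c\delta^2|w(t)|^2$. Integrating and using (\ref{w}), we find that the Bayes risk of $\tilde p$ is at least
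$$
c\delta^2T=cT^{-2s}=c(\log n/n)^{s/(2s+1)} .\eqno\square
$$

\head{Proof of Theorem 3}
{\it Upper bound.} Let $r>\rho$ and fix $\theta\in(\rho,\min(r,\ell+1))$. Suppose $g\ne0$ on $[0,t]$. Then $f\ne0$ there, and $\log g(u)=\sum_j\log f(\gamma_ju)$. The $k$th Taylor coefficient of $\log g$ is therefore $\sigma(k)$ times that of $\log f$. The remainder $F=\log f-P\log f$ is $O(u^\theta)$ by the moment condition. So Lemma 3 allows us to rearrange the series:
$$
\sum_\lambda c_\lambda\sum_jF(\gamma_j\lambda t)=F(t).
$$
Thus $\mathcal I\log g(t)=\log f(t)$.

We work on the intersection of $\Omega$ with the event of Lemma 4. The loss is always at most $Cn$, so the complement contributes at most $C/n$ to the risk. Let $t\le T_n^*$. Since $|g|$ is monotone and $|g(t)|\ge2\varepsilon_n$, we have $|\Delta(u)|\le2\varepsilon_n/|g(t)|$ for $u\le t$. Using this for $u>u_0$, together with Lemma 4, we get
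$$
|(\Delta-P\Delta)(u)|\le Cu^\theta\big(\beta_n+\varepsilon_n/|g(t)|\big),\qquad0\le u\le t .
$$
Lemmas 3 and 4 now give
$$
|\mathcal I\Delta(t)|\le CW(t),\qquad W(t)=(1+t)^\theta\big(\beta_n+\varepsilon_n/|g(t)|\big).
$$

Put $G=|g|^{1/m}$. Condition 3 gives $|f(t)|\le G(t)\le|f(\gamma_mt)|$, so $\int_0^\infty(1+t)^{2s}G^2\le C$. The radius of the projection defining $\hat f_n^*(t)$ lies between $G(t)$ and $3^{1/m}G(t)$. Hence
$$
|\hat f_n^*(t)-f(t)|\le CG(t)\min\{1,W(t)\},\qquad t\le T_n^* .
$$
For $T_n^*<t\le n$ we have $|g(t)|\le4\varepsilon_n$, so $|f(t)|$ obeys the same bound. The frequencies above $n$ contribute at most $Ln^{-2s}$.

We use $\min(1,x^2)\le x^{2y}$, which holds for $0<y\le1$. With $y=1/m$ and any $T\ge1$,
$$
\int_0^\infty G^2\min\Big\{1,\frac{(1+t)^{2\theta}\varepsilon_n^2}{G^{2m}}\Big\}dt\le C\varepsilon_n^{2/m}T^{1+2\theta/m}+CT^{-2s}.
$$
The best $T$ makes this $C\varepsilon_n^{4s/(m(2s+1)+2\theta)}$. With $y=s/\max(s,\theta)$,
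$$
\int_0^\infty G^2\min\{1,(1+t)^{2\theta}\beta_n^2\}\,dt\le C\beta_n^{2y}\le C\big(n^{-y}+n^{-2y(1-\theta/r)}\big)\log^4n .
$$
Each of the numbers $1$, $2s$ and $s/\max(s,\theta)$ is at least $2s/(m(2s+1)+2\theta)$. Letting $\theta\downarrow\rho$ proves the upper bound.

{\it Lower bounds.} Fix a zero $z=\theta+i\omega$ of $\sigma$. Its real part can be taken arbitrarily close to $\rho$, and $\omega\ne0$ because $\sigma>0$ on $\mathbb R$. For $0<\tau\le2/\gamma_m$ define an odd function by
$$
h(t)=\mu\,\big(1-\Phi(t/\tau)\big)\Re\,(t/T)^z\quad(t>0),\qquad\mu=\min(1,T^\theta).
$$
The factor $\mu$ matters only if $\theta<0$. Uniformly in $\tau$ and $T$,
\begin{equation}
|h^{(j)}(t)|\le C\mu\,(t/T)^\theta t^{-j}\,\mathbf 1\{t\ge\tau\},\qquad0\le j\le J+1,
\label{hj}
\end{equation}
so (\ref{b}) holds for large $T$. Since $\sigma(z)=0$, the function $H$ of (\ref{H}) is supported in $\tau\le|t|\le2\tau/\gamma_m$, and
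\begin{equation}
|H^{(j)}|\le C\mu\,(\tau/T)^\theta\tau^{-j},\qquad0\le j\le J .
\label{Hj}
\end{equation}
On $[T/2,T]$ we have $|f_0|=\delta$ and $|h|\le1$. Therefore
\begin{equation}
\int|f_h-f_0|^2\ge c\delta^2\int_{T/2}^Th^2\ge c\mu^2T^{-2s}.
\label{dist}
\end{equation}

For the first term of $\kappa$ take $R=r+1$ and $\tau=2/\gamma_m$. Then $h=0$ on $[0,2]$, so Lemma 5 applies. Write $\theta_\pm=\max(\pm\theta,0)$. By (\ref{sob}), (\ref{plateau}) and (\ref{Hj}),
$$
\int\frac{(q_h-q_0)^2}{q_0}\le C\delta^{2m}T^{-2\theta_+}=CT^{-m(2s+1)-2\theta_+}.
$$
Choose $T$ with $T^{m(2s+1)+2\theta_+}=n$. The two-point bound and (\ref{dist}) give
$$
\mathcal R_n\ge c\,n^{-(2s+2\theta_-)/(m(2s+1)+2\theta_+)} .
$$
Now let $\theta\to\rho$. If $\rho=0$, the second term of $\kappa$ equals $2$ and the proof is complete.

Suppose next that $r\ge\rho>0$, and take $\theta>0$. For any $R>r$ put
$$
\tau=n^{-1/R},\qquad T^\theta=An^{1-\theta/R},
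$$
with a large constant $A$. For $t\ge\tau$ we have $(t/T)^\theta\le t^R/A$, so (\ref{hj}) implies (\ref{a}). By (\ref{Hj}), the function $u\mapsto e^{iH(\tau u)}-1$ and its first two derivatives are bounded by $C/n$, and its support lies in a fixed interval. The inverse Fourier transform of $e^{iH}-1$ therefore has $L_1$ norm at most $C/n$. By (\ref{H}), $\int|q_h-q_0|\le C/n$.

Take a fixed compact interval in $(0,1)$ on which $\phi\ge1/2$. For large $n$ we have $h(t)=(t/T)^\theta\cos(\omega\log t-\omega\log T)$ there. Since $\omega\ne0$, this interval contributes at least $cT^{-2\theta}$ to $\int|f_h-f_0|^2$. Together with (\ref{dist}), the two-point bound gives
$$
\mathcal R_n\ge cT^{-2\min(s,\theta)}\ge c\,n^{-2(1-\theta/R)s/\max(s,\theta)} .
$$
Let $\theta\to\rho$ and $R\downarrow r$, which is allowed because $L_0$ does not depend on $R$. This gives the second term of $\kappa$. It also settles the case $r=\rho$, since the zero estimator has bounded risk.

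Finally, if $r<\rho$, take $\theta>r$, $R=\theta$ and $h(t)=\Re\,(t/T)^z$ for all $t>0$. Conditions (\ref{a}) and (\ref{b}) hold for large $T$, and $H\equiv0$. Thus $p_h\ne p_0$ but $q_h=q_0$.\eop

\head{Proof of the Corollary}
Here $|g(t)|=e^{-b(1+\gamma^a)|t|^a}$. Convexity gives $e^{yx}-1\le y(e^x-1)$ for $0\le y\le1$, so $V\le|g|^{-2}/(1-\gamma^a)$. Take $T$ with $|g(T)|=5\varepsilon_n$. Then $T\asymp(\log n)^{1/a}$, and Theorem 1 bounds the risk by
$$
\frac Cn+\frac CnT^{1-a}e^{2b\gamma^aT^a}+CT^{1-a}e^{-2bT^a}\le CT^{1-a}\varepsilon_n^{2/(1+\gamma^a)} .
$$

For the lower bound let $p$ be the symmetric stable density with $f(t)=e^{-b|t|^a}$, $a<2$. Both $p$ and the corresponding density $q$ of $Z$ are of order $(1+|x|)^{-1-a}$. Put $\tilde f=fe^{ih}$, where $h$ is odd and $h(t)=B(T(t-T))$ for $t>0$, with $B$ as in the proof of Theorem 2. Let $\tilde p$ be the inverse Fourier transform of $\tilde f$.

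The function $\tilde f-f$ is supported on a set of bounded measure in $|t|\ge T$. Its derivatives of orders $0,\dots,3$ are at most $T^Ce^{-bT^a}$. So $|\tilde p-p|\le p/2$ for large $T$, and $\tilde p$ is a density of the class if $L\ge2\int|x|^rp$. In the same way, Plancherel's theorem gives
$$
\int\frac{(\tilde q-q)^2}q\le T^{C}e^{-2b(1+\gamma^a)T^a},\qquad\|\tilde p-p\|_2^2\ge cT^{-1}e^{-2bT^a}.
$$
Choose $T\asymp(\log n)^{1/a}$ so that the first bound equals $1/n$, and apply the two-point bound.\eop

\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Belomestny, D. (2003a). Rates of convergence for constrained deconvolution problem. arXiv:math/0306237.

Belomestny, D. (2003b). Constraints on distributions imposed by properties of linear forms. {\it ESAIM Probab. Stat.} 7, 313--328.

Belomestny, D. (2005). Reconstruction of the general distribution by the distribution of some statistics. {\it Theory Probab. Appl.} 49, 1--15.

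Duval, C. and Kappus, J. (2016). Nonparametric adaptive estimation for grouped data. arXiv:1606.01117.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} 1, 59--79.

Gl\"uck, J., Roth, S. and Spodarev, E. (2018). A solution to a linear integral equation with an application to statistics of infinitely divisible moving averages. arXiv:1807.02003.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). {\it Characterization Problems in Mathematical Statistics.} Wiley.

Meister, A. (2007). Optimal convergence rates for density estimation from grouped data. {\it Statist. Probab. Lett.} 77, 1091--1097.

Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation.} Springer.

van der Vaart, A. W. (1998). {\it Asymptotic Statistics.} Cambridge University Press.
\par\endgroup
\end{document}
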